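# Necessary and sufficient conditions for projected solutions: convex Chebyshev sets and pointwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized quasivariational inequality whose constraint map has relatively compact range is known to have a projected solution, under the usual continuity and convexity assumptions, if the underlying convex set $C$ is approximatively compact. We find the exact condition on $C$ in two settings. If $C$ is a boundedly weakly compact convex Chebyshev set, all these problems are solvable if and only if the metric projection has a norm cluster point along every relatively compact curve. This covers all nonempty closed convex subsets of reflexive strictly convex spaces. The condition allows discontinuous projections, but in a finite product only for one factor. If $C$ is a separable closed convex subset of any Banach space, $\Omega$ is an atomless probability space and $1\le q<\infty$, all the problems on $L^q(\Omega;C)$ are solvable if and only if the metric projection onto $C$ has a continuous selection. In both settings, the same condition characterizes the validity of Ky Fan's best approximation theorem for compact maps.

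*Keywords:* Generalized quasivariational inequality; Projected solution; Metric projection; Continuous selection; Best approximation

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, let $C\subseteq X$ be nonempty, closed and convex, and denote by
$$P_C(y)=\{x\in C:\|x-y\|=\operatorname{dist}(y,C)\}$$
the metric projection. Given $\Phi:X\rightrightarrows X^*$ and $D\subseteq X$, a point $y$ solves the generalized variational inequality $GVI(\Phi,D)$ if
$$y\in D\quad\text{and}\quad\exists y^*\in\Phi(y):\ \langle y^*,z-y\rangle\ge0\quad\forall z\in D.$$
In the generalized quasivariational inequality $GQVI(\Phi,K)$, the set $D$ is replaced by a constraint map $K:C\rightrightarrows X$. To deal with maps whose values leave $C$, Aussel, Sultana and Vetrivel [1] call $\bar x\in C$ a *projected solution* if there is $\bar y\in X$ such that

- $\bar x\in P_C(\bar y)$,
- $\bar y$ solves $GVI(\Phi,K(\bar x))$.

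Existence results for this and related problems can be found in [1–5]. Castellani, Giuli, Milasi and Scopelliti [6] work without monotonicity, under the following assumptions:

**(A1)** $K$ is lower semicontinuous, it has closed graph and nonempty convex values, and $K(C)$ is relatively compact;

**(A2)** $\Phi$ is norm-to-weak\* upper semicontinuous on $K(C)$, and its values are nonempty, convex and weak\*-compact.

We call such a pair $(\Phi,K)$ *admissible* on $C$. We say that $C$ has the *projected solution property* if $GQVI(\Phi,K)$ has a projected solution for every admissible pair. The main theorem of [6] states that approximatively compact convex sets have this property.

A map is *compact* if it is continuous with relatively compact range. Taking $\Phi\equiv\{0\}$ and $K(x)=\{h(x)\}$, we see that the projected solution property implies the *Fan property*: for every compact map $h:C\to X$ there is $x\in P_C(h(x))$. Fan [7] proved the latter for compact convex sets, and Reich [8] for approximatively compact ones.

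It is observed in [6] that closedness cannot replace approximative compactness, because nearest points may fail to exist. This is not the only obstruction.

**Example 1.1.** Let $\{e_n\}$ be the canonical basis of $\ell_2$. Define $b:[0,1]\to\ell_2$ by setting $b(0)=0$ and letting $b$ run, on $[\frac1{n+1},\frac1n]$, along the quarter of the unit circle from $e_{n+1}$ to $e_n$. Then $b$ is weakly continuous and $|b(s)|=1$ for $s>0$. Give $X=\mathbb R^2\times\ell_2$ the norm $\|(a,\xi)\|=\max\{|a|,|\xi|\}$, where $|\cdot|$ stands for the Hilbertian norms. Put $u(s)=(\cos s,\sin s)$ and
$$C=\operatorname{cl}\operatorname{co}\{(u(s),b(s)):s\in[0,1]\}.$$
This set is weakly compact, so nearest points always exist. By the theorems of Milman and Krein–Milman, $(u(s),b(s))$ is the only point of $C$ with first component $u(s)$. Hence it is the only nearest point to $(2u(s),0)$. For $h(a,\xi)=(2u(1-|\xi|),0)$, a point $x\in P_C(h(x))$ would give a solution of $s=1-|b(s)|$, and there is none.

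Our purpose is to find conditions on $C$ that are both necessary and sufficient. We obtain three of them.

- A boundedly weakly compact convex Chebyshev set has the projected solution property if and only if its projection has a norm cluster point along each relatively compact curve (Theorem 3.1). Thus a one-parameter test decides the solvability of all admissible problems. The test can be passed by a discontinuous projection (Example 3.1).
- A finite product of such sets, with the sum norm, has the property if and only if every factor has it and at most one factor has a discontinuous projection (Corollary 3.1).
- Let $C$ be a separable closed convex subset of any Banach space, $\Omega$ an atomless probability space and $1\le q<\infty$. Then $L^q(\Omega;C)$ has the property if and only if $P_C$ has a continuous selection (Theorem 4.1). Here we assume neither weak compactness nor uniqueness of nearest points.

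In each case, the projected solution property is equivalent to the Fan property.

Section 2 collects the tools. Section 3 treats Chebyshev sets and their products, and compares the results with earlier work. Section 4 treats pointwise constraints, and Section 5 lists the questions that remain open.

## 2. Notations and definitions

Throughout, $C$ is a nonempty closed convex subset of $X$. We write $\operatorname{co}$ and $\operatorname{cl}$ for convex hull and closure, $t^+=\max\{t,0\}$, and $[v,w]$ for the segment with endpoints $v$ and $w$. Unless another norm is specified, a finite product of Banach spaces carries the sum of the norms.

The set $C$ is *approximatively compact* if, for every $y\in X$, each sequence $\{x_n\}\subseteq C$ with $\|x_n-y\|\to\operatorname{dist}(y,C)$ has a convergent subsequence. It is *boundedly weakly compact* if its intersection with every closed ball is weakly compact. It is a *Chebyshev set* if $P_C(y)$ is a singleton for every $y$, and then we write $P_C(y)=\{p_C(y)\}$. In a reflexive strictly convex space, every $C$ has the last two properties.

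A *relatively compact curve* is a continuous map $\gamma:[1,\infty)\to X$ with relatively compact range.

We use Michael's selection theorem [9]: a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Lower semicontinuity is preserved when the values are replaced by their closed convex hulls [9]. We also use the following result, and only for compact sets.

**Theorem 2.1** ([6, Theorem 3.1])**.** *Every nonempty approximatively compact convex subset of a Banach space has the projected solution property.*

The next two facts are elementary.

**Lemma 2.1.** *If $P_C$ has a continuous selection $s:X\to C$, then $C$ has the projected solution property.*

**Proof.** Let $(\Phi,K)$ be admissible. The set $D=\operatorname{cl}\operatorname{co}s(\operatorname{cl}K(C))\subseteq C$ is compact. Theorem 2.1, applied to the restriction of $K$ to $D$, gives $\bar x\in P_D(\bar y)$ with $\bar y$ solving $GVI(\Phi,K(\bar x))$. Since $s(\bar y)\in D$, we have $\operatorname{dist}(\bar y,D)=\operatorname{dist}(\bar y,C)$. Hence $\bar x\in P_C(\bar y)$. □

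**Lemma 2.2.** *Let $M$ be a metric space and $T:M\rightrightarrows[1,\infty)$. Suppose that every point has a neighborhood $V$ for which there is $n_V\ge1$ with $[n_V,\infty)\subseteq T(x)$ for all $x\in V$. Then $T$ has a continuous selection.*

**Proof.** Take a locally finite partition of unity $\{\lambda_V\}$ subordinate to the interiors of these neighborhoods, and put $\theta=\sum_V n_V\lambda_V$. For each $x$ there is $V\ni x$ with $\theta(x)\ge n_V$, so $\theta(x)\in T(x)$. □

## 3. Existence criteria for $GQVI(\Phi,K)$ on Chebyshev sets

For the sets considered in this section, $p_C$ is continuous exactly when it has a norm cluster point along every relatively compact *sequence*. Replacing sequences by curves gives the exact condition for the existence of projected solutions.

**Theorem 3.1.** *Let $X$ be a Banach space and $C\subseteq X$ a boundedly weakly compact convex Chebyshev set. The following statements are equivalent:*

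(i) *$C$ has the projected solution property;*

(ii) *$C$ has the Fan property;*

(iii) *for every relatively compact curve $\gamma$ in $X$ there is a sequence $t_n\to\infty$ such that $\{p_C(\gamma(t_n))\}$ converges in norm.*

To prove that (iii) is sufficient, we record all the discontinuities of $p_C$ in one real function $\varphi$. We then show that the solutions of a one-parameter family of continuous problems must come close to the graph of $\varphi$. Working in a neighborhood of the graph of a discontinuous map goes back to Stallings [10]. The auxiliary variable in the last step adapts the proof by Solan and Solan [11] of Browder's parametric fixed point theorem.

**Proof.** Write $p=p_C$. We already know that (i) implies (ii).

Suppose that (iii) fails for a curve $\gamma$. Then each point of $C$ has a neighborhood which $p(\gamma(t))$ avoids for all large $t$. By Lemma 2.2 there is a continuous $\theta:C\to[1,\infty)$ with $x\ne p(\gamma(\theta(x)))$ for all $x\in C$. The compact map $h=\gamma\circ\theta$ shows that (ii) fails.

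Now assume (iii), and let $(\Phi,K)$ be admissible. The set $Q=\operatorname{cl}\operatorname{co}K(C)$ is compact. Define
$$\Sigma=\{(x,y)\in C\times Q: y\text{ solves }GVI(\Phi,K(x))\}.$$

The set $\Sigma$ is closed. Indeed, let $(x_n,y_n)\in\Sigma$ converge to $(x,y)$, and let $y_n^*\in\Phi(y_n)$ be the associated functionals. Then $y\in K(x)$. By (A2), the image under $\Phi$ of the compact set $\{y,y_1,y_2,\dots\}$ is weak\*-compact, hence bounded, and a subnet of $\{y_n^*\}$ converges weak\* to some $y^*\in\Phi(y)$. Each $z\in K(x)$ is the limit of points $z_n\in K(x_n)$. Passing to the limit in $\langle y_n^*,z_n-y_n\rangle\ge0$ gives $\langle y^*,z-y\rangle\ge0$.

Suppose, for a contradiction, that there is no projected solution, that is,
$$(p(y),y)\notin\Sigma\qquad\forall y\in Q.\tag{1}$$

*Step 1: a real function which controls $p$.* If $y_n\to y$, then $\|p(y_n)-y\|\to\operatorname{dist}(y,C)$. Thus $\{p(y_n)\}$ lies in a weakly compact subset of $C$, and its only weak cluster point is $p(y)$. Therefore $p$ is norm-to-weak continuous. In particular, $p(Q)$ is separable, since it lies in the closed linear span of the image of a countable dense subset of $Q$.

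Let $\{c_j\}$ be dense in $p(Q)$, and define $\varphi:Q\to[0,1]$ by
$$\varphi(y)=\sum_{j=1}^\infty2^{-j}\varphi_j(y),\qquad\varphi_j(y)=\min\{1,\|p(y)-c_j\|\}.$$
The functions $\varphi_j$ and $\varphi$ are lower semicontinuous. We claim that, whenever $y_n\to y$ in $Q$,
$$\varphi(y_n)\to\varphi(y)\quad\Longleftrightarrow\quad\|p(y_n)-p(y)\|\to0.\tag{2}$$
The implication from right to left is clear. Conversely, both $2^{-j}\varphi_j$ and $\varphi-2^{-j}\varphi_j$ are lower semicontinuous, so $\varphi(y_n)\to\varphi(y)$ forces $\varphi_j(y_n)\to\varphi_j(y)$ for each $j$. Given $\varepsilon\in(0,1)$, choose $j$ with $\|p(y)-c_j\|<\varepsilon$. Then $\|p(y_n)-p(y)\|<2\varepsilon$ for large $n$.

*Step 2: a continuous substitute for $p$ near the graph of $\varphi$.* Put $W=Q\times[-1,2]$ and $\hat y=(y,\varphi(y))$. By (1), for each $y\in Q$ there is $\varepsilon_y\in(0,1)$ such that
$$\|x'-p(y)\|<\varepsilon_y,\quad\|y'-y\|<\varepsilon_y\quad\Longrightarrow\quad(x',y')\notin\Sigma.$$
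By (2), there is $\delta_y\in(0,\varepsilon_y)$ such that $\|p(v)-p(y)\|<\varepsilon_y$ for all $v\in Q$ with $\|\hat v-\hat y\|<2\delta_y$. Let
$$U_y=\{w\in W:\|w-\hat y\|<\delta_y\},\qquad U=\bigcup_{y\in Q}U_y.$$
Take a locally finite partition of unity $\{\lambda_y\}$ on $U$ subordinate to $\{U_y\}$, and define the continuous map $r:U\to C$ by $r(w)=\sum_y\lambda_y(w)p(y)$.

Fix $w=(z,t)\in U$. Among the finitely many indices with $\lambda_y(w)>0$, choose $y$ with the largest $\delta_y$. Every such index $v$ satisfies $\|\hat v-\hat y\|<2\delta_y$, and so $\|r(w)-p(y)\|<\varepsilon_y$. Since also $\|z-y\|<\varepsilon_y$, we obtain
$$(r(z,t),z)\notin\Sigma\qquad\forall(z,t)\in U.\tag{3}$$

*Step 3: $U$ separates the two bases of $W$.* The compact set $N=W\setminus U$ contains $Q\times\{-1\}$ and $Q\times\{2\}$, because $\delta_y<1$. We show that there are disjoint compact sets $N_0,N_1$ with
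$$N=N_0\cup N_1,\qquad Q\times\{-1\}\subseteq N_0,\qquad Q\times\{2\}\subseteq N_1.\tag{4}$$

The set $O=\{(y,t)\in W:t<\varphi(y)\}$ is open in $W$ and contains $Q\times\{-1\}$. Hence $F=N\setminus O$ is compact, and it contains $Q\times\{2\}$. The graph of $\varphi$ lies in $U$, so
$$t>\varphi(y)\qquad\forall(y,t)\in F.\tag{5}$$

Let $d(w)=\operatorname{dist}(w,F)$. For $k\in\mathbb Z$, the set $\{w\in N:2^{-k-1}\le d(w)\le2^{-k}\}$ is a compact subset of $O$, and it is empty for all sufficiently negative $k$. Cover it by finitely many relatively open balls of $W$ which are centered in it, are contained in $O$, and have radius at most $2^{-k-2}$. On the closure of each of these balls,
$$2^{-k-2}\le d\le2^{-k+1}.$$
Letting $k$ vary, we obtain a family $\mathcal B$ of convex sets which covers $N\setminus F$ and has the following properties:

(a) each member meets only finitely many others;

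(b) for every $\varepsilon>0$, only finitely many members meet $\{d\ge\varepsilon\}$;

(c) the closure of each member is disjoint from $F$.

Consider the graph with vertex set $\mathcal B$ in which two members are adjacent when they intersect. By (b), only finitely many members meet $Q\times\{-1\}$. Let $\mathcal V\subseteq\mathcal B$ be the union of their connected components in this graph.

Suppose that $\mathcal V$ is infinite. By (a) and König's lemma, there are distinct $V_1,V_2,\ldots\in\mathcal V$ and points $w_n\in V_n\cap V_{n+1}$. Let $s\mapsto(\gamma(s),\tau(s))$, $s\ge1$, be the piecewise affine curve which takes the value $w_n$ at $s=n$. It maps $[n,n+1]$ into $V_{n+1}\subseteq O$. Together with (b), this gives
$$\tau(s)<\varphi(\gamma(s))\quad\text{for all }s,\qquad\lim_{s\to\infty}d(\gamma(s),\tau(s))=0.$$
By (iii), there is $s_n\to\infty$ such that $\{p(\gamma(s_n))\}$ converges in norm. Along a subsequence, $(\gamma(s_n),\tau(s_n))$ tends to some $(y,t)\in F$. By Step 1, the limit of $p(\gamma(s_n))$ is $p(y)$, and so $\varphi(\gamma(s_n))\to\varphi(y)$. Thus $t\le\varphi(y)$, contrary to (5).

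Hence $\mathcal V$ is finite. The set $N_0=N\cap\bigcup_{V\in\mathcal V}V$ is open in $N$, contains $Q\times\{-1\}$ and is disjoint from $F$. It is also closed. Indeed, a point $w\in\operatorname{cl}N_0$ lies in the closure of some $V\in\mathcal V$, so $w\in N\setminus F$ by (c). A member of $\mathcal B$ containing $w$ meets $V$, and therefore belongs to $\mathcal V$. This proves (4) with $N_1=N\setminus N_0$.

*Step 4: an auxiliary problem on $W$.* The continuous function
$$\sigma(w)=\operatorname{dist}(w,N_1)-\operatorname{dist}(w,N_0),\qquad w\in X\times\mathbb R,$$
is positive on $N_0$ and negative on $N_1$. So $Z=\{w\in W:\sigma(w)=0\}$ is a compact subset of $U$. Choose $c\in C$ and a continuous $\kappa:W\to[0,1]$ which equals $1$ on $Z$ and has support in $U$. The map $\tilde r=\kappa r+(1-\kappa)c$, extended by $c$ outside $U$, is continuous from $W$ to $C$. Define
$$\widetilde K(w)=K(\tilde r(w))\times[-1,2],\qquad\widetilde\Phi(y,t)=\Phi(y)\times\{-\sigma(y,t)\}.$$
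This pair is admissible on the compact convex set $W$, and $\widetilde K(W)\subseteq W$. Theorem 2.1 therefore yields $\bar w=(\bar y,\bar t)\in\widetilde K(\bar w)$ and $y^*\in\Phi(\bar y)$ such that
$$\langle y^*,z-\bar y\rangle-\sigma(\bar w)(t-\bar t)\ge0\qquad\forall z\in K(\tilde r(\bar w)),\ \forall t\in[-1,2].$$

Take $z=\bar y$. If $\sigma(\bar w)>0$, then $\bar t=2$, so $\bar w\in N_1$, where $\sigma$ is negative. If $\sigma(\bar w)<0$, then $\bar t=-1$, so $\bar w\in N_0$, where $\sigma$ is positive. Hence $\bar w\in Z$ and $\tilde r(\bar w)=r(\bar w)$. Taking now $t=\bar t$, we get $(r(\bar w),\bar y)\in\Sigma$, which contradicts (3). □

Problems with several players are posed on product sets. Approximative compactness passes to finite products [6, Lemma 2.1]. The projected solution property does not, and Theorem 3.1 determines when it is lost.

**Corollary 3.1.** *For $i=1,\dots,m$, let $C_i$ be a boundedly weakly compact convex Chebyshev subset of a Banach space $X_i$. Then $C=\prod_iC_i$ has the projected solution property if and only if*

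(i) *each $C_i$ has the projected solution property, and*

(ii) *at most one of the maps $p_{C_i}$ is discontinuous.*

*In particular, $C_1\times C_1$ has the property if and only if $p_{C_1}$ is continuous.*

**Proof.** The set $C$ satisfies the assumptions of Theorem 3.1, and $p_C$ acts componentwise.

Assume (i) and (ii), with $p_{C_2},\dots,p_{C_m}$ continuous. For a relatively compact curve $\gamma=(\gamma_1,\dots,\gamma_m)$, choose $t_n\to\infty$ such that $\{p_{C_1}(\gamma_1(t_n))\}$ converges. Along a subsequence $\{\gamma(t_n)\}$ converges, and then so does $\{p_C(\gamma(t_n))\}$.

Conversely, let $C$ have the property. Curves with only one nonconstant component give (i). Suppose that $p_{C_1}$ and $p_{C_2}$ are both discontinuous. Since they are norm-to-weak continuous, there are convergent sequences $\{u_n\}\subseteq X_1$ and $\{v_n\}\subseteq X_2$ such that neither $\{p_{C_1}(u_n)\}$ nor $\{p_{C_2}(v_n)\}$ has a norm convergent subsequence. Let the first two components of $\gamma$ run through the polygonal line with vertices
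$$(u_1,v_1),\ (u_2,v_1),\ (u_2,v_2),\ (u_3,v_2),\ \dots,$$
spending unit time on each side, and keep the other components constant. This curve is relatively compact. At each time $t$, its first component is some $u_n$ or its second component is some $v_n$, with $n\to\infty$ as $t\to\infty$. Hence it violates condition (iii) of Theorem 3.1. □

When the property fails, it fails for a problem of product type, namely $K_i(x)=\{h_i(x)\}$ and $\Phi_i\equiv\{0\}$ for a suitable compact map $h$.

Let us compare these results with earlier work.

- The theorems in [6,8,12] assume approximative compactness, which for a Chebyshev set implies that $p_C$ is continuous. Arguments based on a continuous nearest point retraction, as in Lemma 2.1 or [13], assume this continuity from the start.
- Versions of Fan's theorem such as [14] allow weakly compact sets, but they require continuity of the map when $C$ carries the weak topology. Theorem 3.1 requires only norm continuity.
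- Oshman [15] and Vlasov [16] studied the spaces in which the projections onto all closed convex sets are continuous. For a single boundedly weakly compact convex Chebyshev set, Corollary 3.1 shows that continuity of the projection is the exact requirement for two players. It is too strong for one, as Example 3.1 shows.

Our examples come from a renorming device, in the spirit of Brown's subspace with discontinuous metric projection [17].

**Lemma 3.1.** *Let $H$ be a Hilbert space and $S$ the Euclidean unit sphere of $\mathbb R^m$. Let $G:S\rightrightarrows H$ have nonempty convex values and weakly compact graph, with $G(-u)=-G(u)$. Extend $G$ to $\mathbb R^m$ by $G(tu)=tG(u)$ for $t\ge0$. Then $X=\mathbb R^m\times H$ has an equivalent norm for which the subspace $C=\{0\}\times H$ satisfies*
$$P_C(a,\xi)=\{0\}\times(\xi-G(a)).$$

**Proof.** Let $A$ be the union of the graph of $G$ over $S$ and the closed Hilbertian ball of $X$ with center $0$ and radius $1/2$. Then $D=\operatorname{cl}\operatorname{co}A$ is the unit ball of an equivalent norm, and $\|(a,\xi)\|\ge|a|$.

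For $u\in S$, the set $D\cap(\{u\}\times H)$ is the face of $D$ on which $a\cdot u=1$. Since $A$ is weakly compact, Milman's theorem shows that the extreme points of this face belong to $A$. By the Krein–Milman theorem, the face equals $\{u\}\times G(u)$. Hence $\|(a,\xi)\|=|a|$ if and only if $\xi\in G(a)$, and the formula follows. □

**Example 3.1.** Take $m=2$ and $H=\ell_2$. Put
$$g(\cos\vartheta,\sin\vartheta)=|\sin(\pi/\vartheta)|\,e_n\qquad\text{for }\tfrac1{n+1}\le\vartheta\le\tfrac1n.$$
Let $g$ vanish for $\vartheta\in\{0\}\cup[1,\pi]$, and extend it to an odd map on $S$. It is weakly continuous, but not norm continuous at $\vartheta=0$. Lemma 3.1 with $G=\{g\}$ gives a Chebyshev subspace $C$ of a reflexive space whose projection is discontinuous. In particular, $C$ is not approximatively compact.

The sets $O_n=\{a\in\mathbb R^2:\langle g(a),e_n\rangle\ne0\}$ are open and pairwise disjoint, and $g$ vanishes outside their union. Let $(a(t),\xi(t))$ be a relatively compact curve. Either $g(a(t))=0$ for arbitrarily large $t$, or, by connectedness, $a(t)$ eventually stays in a single $O_n$. In the second case $g(a(t))$ eventually stays in a bounded subset of $\mathbb Re_n$. In both cases condition (iii) of Theorem 3.1 holds.

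Thus every admissible problem on $C$ has a projected solution. By Corollary 3.1, this is false on $C\times C$.

The next example shows that uniqueness of nearest points cannot be dropped from Theorem 3.1.

**Example 3.2.** Take $m=3$, $H=\ell_2\oplus_2\ell_2$, the map $b$ of Example 1.1, and the segments
$$G(u)=u_3\big[\,(b(|u_1|),0),\ (0,|u_1|\,b(|u_2|))\,\big],\qquad u\in S.$$
Let $C$ be given by Lemma 3.1. The first endpoint is norm continuous at the points with $u_1\ne0$, and the second at the points with $u_1=0$. Hence every convergent sequence $\{y_n\}\subseteq X$ admits a convergent sequence $x_n\in P_C(y_n)$. In particular, nearest points cluster along every relatively compact curve.

Nevertheless, the Fan property fails. For $x=(0,(\xi_1,\xi_2))\in C$, put
$$s=(\tfrac12-|\xi_1|)^+,\qquad t=(\tfrac s2-|\xi_2|)^+,\qquad u=(s,t,\sqrt{1-s^2-t^2}),$$
and define the compact map $h(x)=(-u/u_3,0)$. If $x\in P_C(h(x))$, then $\xi_1=\lambda b(s)$ and $\xi_2=(1-\lambda)s\,b(t)$ for some $\lambda\in[0,1]$. The equality $s=0$ would give $\xi_1=0$ and then $s=1/2$. So $s>0$ and $\lambda=|\xi_1|<1/2$. Now $t=0$ gives $\xi_2=0$ and then $t>0$, whereas $t>0$ gives $|\xi_2|>s/2$ and then $t=0$.

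## 4. Projected solutions for problems with pointwise constraints

In stochastic and time-dependent models, a constraint is imposed in almost every scenario or at almost every instant; see [4] for projected solutions in a stochastic setting. Given a probability space $\Omega$ and $1\le q<\infty$, consider the Bochner space $\mathbf X=L^q(\Omega;X)$ and its closed convex subset
$$\mathbf C=L^q(\Omega;C)=\{x\in\mathbf X:x(\omega)\in C\text{ a.e.}\}.$$

Let $C$ be separable and fix a dense sequence in it. For $y\in\mathbf X$ and $\varepsilon>0$, assign to each $\omega$ the first term whose distance from $y(\omega)$ is less than $\operatorname{dist}(y(\omega),C)+\varepsilon$. This defines an element of $\mathbf C$, and shows that $\operatorname{dist}(y,\mathbf C)$ is the $L^q$-norm of $\operatorname{dist}(y(\cdot),C)$. Consequently,
$$x\in P_{\mathbf C}(y)\quad\Longleftrightarrow\quad x(\omega)\in P_C(y(\omega))\ \text{ a.e.}\tag{6}$$

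**Theorem 4.1.** *Let $X$ be a Banach space and $C\subseteq X$ nonempty, separable, closed and convex. Let $\Omega$ be an atomless probability space and $1\le q<\infty$. The following statements are equivalent:*

(i) *$L^q(\Omega;C)$ has the projected solution property in $L^q(\Omega;X)$;*

(ii) *$L^q(\Omega;C)$ has the Fan property in $L^q(\Omega;X)$;*

(iii) *$P_C$ has a continuous selection $X\to C$.*

The main point is that (ii) implies (iii). As in Brown's study of continuous selections [18], we look for a lower semicontinuous submap of $P_C$. We obtain it by discarding the nearest points that can be ruled out by small compact perturbations. These perturbations are joined by cutting and pasting functions, a technique due to Antosiewicz and Cellina [19].

**Proof.** Let $s$ be a continuous selection of $P_C$, and fix $c\in C$. Then $\|s(a)-c\|\le2\|a-c\|$ for all $a\in X$. By dominated convergence, $y\mapsto s\circ y$ is continuous from $\mathbf X$ to $\mathbf C$. It is a selection of $P_{\mathbf C}$ by (6). Thus (iii) implies (i) by Lemma 2.1, and (i) implies (ii).

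Assume (ii).

*Step 1: reduction to $\Omega=[0,1]$.* Since $\Omega$ is atomless, it carries a random variable uniformly distributed on $[0,1]$. Composition with it defines a linear isometry $J:L^q([0,1];X)\to\mathbf X$. Conditional expectation gives a linear map $E:\mathbf X\to L^q([0,1];X)$ of norm at most one such that $EJ$ is the identity. Both maps send $C$-valued functions to $C$-valued functions.

For a compact map $h:L^q([0,1];C)\to L^q([0,1];X)$, (ii) gives $x\in P_{\mathbf C}(Jh(Ex))$. Then
$$\|Ex-h(Ex)\|\le\|x-Jh(Ex)\|\le\|z-h(Ex)\|\qquad\forall z\in L^q([0,1];C).$$
So we may assume that $\Omega=[0,1]$ with Lebesgue measure.

*Step 2: excluded functions.* Let $\Psi$ be the set of continuous functions $\psi:C\to[0,1]$. For $\psi\in\Psi$, the map $x\mapsto\psi\circ x$ is continuous from $\mathbf C$ to $L^1[0,1]$. We say that $x\in\mathbf C$ is a *projection of $y\in\mathbf X$ on an interval* $I\subseteq[0,1]$ if $x(\omega)\in P_C(y(\omega))$ for almost every $\omega\in I$.

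We call $\psi\in\Psi$ *excluded at* $a\in X$ if, for every $\varepsilon>0$, there is a compact map $h:\mathbf C\to\mathbf X$ such that, for all $x\in\mathbf C$,

(a) $\|h(x)(\omega)-a\|\le\varepsilon$ a.e.;

(b) $\int_I\psi\circ x\le\varepsilon$ for every interval $I$ on which $x$ is a projection of $h(x)$.

**Claim.** *Let $\psi,\psi_1,\psi_2,\ldots\in\Psi$ satisfy $\{\psi>0\}\subseteq\bigcup_j\{\psi_j>0\}$. Suppose that, for each $j$, every neighborhood of $a$ contains a point (possibly $a$ itself) at which $\psi_j$ is excluded. Then $\psi$ is excluded at $a$.*

*Step 3: proof of the claim.* For $n,j\ge1$, let
$$A_{n,j}=\bigcup_{k=0}^{n-1}\Big[\frac{k+2^{-j}}n,\frac{k+2^{-j+1}}n\Big).$$
For fixed $n$, these sets are pairwise disjoint. For $u\in L^1[0,1]$, put
$$\Delta_{n,j}(u)=\sup_I\Big|\int_{I\cap A_{n,j}}u-2^{-j}\int_Iu\Big|,$$
where $I$ ranges over the subintervals of $[0,1]$. This is a seminorm bounded by $\|u\|_1$, and it is at most $2/n$ on the indicator function of an interval. Since step functions are dense,
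$$\lim_{n\to\infty}\Delta_{n,j}(u)=0\qquad\forall u\in L^1[0,1],\ \forall j.\tag{7}$$

Fix $\varepsilon>0$. For $j\le n$, choose a point within distance $\varepsilon/(2n)$ of $a$ at which $\psi_j$ is excluded. Let $h_{n,j}$ be a corresponding compact map for the tolerance $\min\{\varepsilon/(2n),1/n^2\}$. Define $g_n(x)$ to be $h_{n,j}(x)$ on $A_{n,j}$ for $j\le n$, and $a$ elsewhere. Then $g_n:\mathbf C\to\mathbf X$ is compact, and
$$\|g_n(x)(\omega)-a\|\le\varepsilon/n\quad\text{a.e.}\tag{8}$$

Suppose that $x$ is a projection of $g_n(x)$ on $I$, and let $j\le n$. The set $I\cap A_{n,j}$ is a union of at most $n$ intervals, and on each of them $x$ is a projection of $h_{n,j}(x)$. Hence the integral of $\psi_j\circ x$ over this set is at most $1/n$, and so
$$\int_I\psi_j\circ x\le2^j\Big(\frac1n+\Delta_{n,j}(\psi_j\circ x)\Big).$$
The functions $\chi_m=(\psi-m\sum_{j\le m}\psi_j)^+$ belong to $\Psi$ and tend to zero pointwise on $C$. For $n\ge m$ and any $x_0\in\mathbf C$, the last estimate gives
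$$\int_I\psi\circ x\le\int_0^1\chi_m\circ x+m\sum_{j=1}^m2^j\Big(\frac1n+\Delta_{n,j}(\psi_j\circ x_0)+\|\psi_j\circ x-\psi_j\circ x_0\|_1\Big).$$

Given $x_0$, choose $m$ with $\int_0^1\chi_m\circ x_0<\varepsilon/4$. By (7), there are a neighborhood $V$ of $x_0$ and an integer $n_V\ge m$ such that the right-hand side is at most $\varepsilon/2$ for all $x\in V$ and $n\ge n_V$. Lemma 2.2 now provides a continuous $\theta:\mathbf C\to[1,\infty)$ such that, for all $x\in\mathbf C$, all integers $n\ge\lfloor\theta(x)\rfloor$ and all intervals $I$,
$$x\text{ is a projection of }g_n(x)\text{ on }I\quad\Longrightarrow\quad\int_I\psi\circ x\le\varepsilon/2.\tag{9}$$

For integers $n\ge1$ and $s\in[0,1]$, set
$$g(n+s,x)=\mathbf 1_{[0,s)}\,g_{n+1}(x)+\mathbf 1_{[s,1]}\,g_n(x).$$
Since $q<\infty$, the map $(s,u,v)\mapsto\mathbf 1_{[0,s)}u+\mathbf 1_{[s,1]}v$ is continuous on $[0,1]\times\mathbf X\times\mathbf X$. Therefore $g$ is well defined and continuous on $[1,\infty)\times\mathbf C$, and $g([1,n]\times\mathbf C)$ is relatively compact for each $n$. By (8), $g([n,\infty)\times\mathbf C)$ lies within distance $\varepsilon/n$ of the constant function $a$. So the range of $g$ is totally bounded.

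Consequently, $h(x)=g(\theta(x),x)$ is a compact map satisfying (a). To verify (b), let $x$ be a projection of $h(x)$ on $I$, and write $\theta(x)=n+s$ with $n=\lfloor\theta(x)\rfloor$. Apply (9) to $g_{n+1}$ on $I\cap[0,s)$ and to $g_n$ on $I\cap[s,1]$, and add the two estimates. This proves the claim.

*Step 4: construction of the selection.* Define $R:X\rightrightarrows C$ by
$$R(a)=\{c\in C:\psi(c)=0\text{ for every }\psi\text{ excluded at }a\}.$$
The constant map $h\equiv a$ shows that $c\mapsto\min\{1,\|c-a\|-\operatorname{dist}(a,C)\}$ is excluded at $a$. Hence $R(a)\subseteq P_C(a)$.

Since $C$ is separable, $C\setminus R(a)$ is the union of countably many sets $\{\psi_j>0\}$ with $\psi_j$ excluded at $a$. By the claim,
$$\text{every }\psi\in\Psi\text{ which vanishes on }R(a)\text{ is excluded at }a.\tag{10}$$

The values of $R$ are nonempty. Otherwise, by (10), $\psi\equiv1$ is excluded at some $a$. Let $h$ be a corresponding map for $\varepsilon=1/2$. By (ii) and (6), some $x$ is a projection of $h(x)$ on $[0,1]$, and (b) gives $1\le1/2$.

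The map $R$ is lower semicontinuous. Otherwise there are $a_n\to a$, $c\in R(a)$ and $\rho>0$ with $\operatorname{dist}(c,R(a_n))\ge\rho$ for all $n$. The function $\psi=(1-\|\cdot-c\|/\rho)^+$ vanishes on each $R(a_n)$, so it is excluded at each $a_n$ by (10). The claim, with $\psi_j=\psi$ for all $j$, shows that $\psi$ is excluded at $a$. This is impossible because $\psi(c)=1$.

By Michael's theorem, $a\mapsto\operatorname{cl}\operatorname{co}R(a)$ has a continuous selection. It is a selection of $P_C$, whose values are closed and convex. □

Theorem 4.1 has content even when $X$ is finite dimensional.

**Example 4.1.** Let $\Omega=[0,1]$ and $1\le q<\infty$.

(i) Let $X=\mathbb R^2$ with the maximum norm, and $C=[0,1]^2$. Componentwise truncation is a continuous selection of $P_C$, so $\mathbf C$ has the projected solution property. The set $\mathbf C$ is not approximatively compact, since every measurable function with values in $\{1\}\times[0,1]$ is a nearest point to the constant function $(2,\frac12)$.

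(ii) Apply Lemma 3.1 with $m=2$ and $H=\mathbb R$, taking $G(u)=\{\operatorname{sign}u_2\}$ if $u_2\ne0$ and $G(u)=[-1,1]$ if $u_2=0$. We obtain a line $C$ in a three-dimensional space whose metric projection has no continuous selection; such lines are well known in approximation theory. Every finite power of $C$ has the projected solution property by Theorem 2.1, while $\mathbf C$ does not even have the Fan property. Thus solvability for every finite number of scenarios does not pass to a continuum of scenarios.

**Remark 4.1.** The same criteria hold for quasioptimization problems, in which $\bar y$ is required to minimize a function $f$ over $K(\bar x)$. For continuous quasiconvex $f$, the proof of [6, Theorem 4.2] constructs a map $\Phi$ satisfying (A2) such that projected solutions of $GQVI(\Phi,K)$ are projected solutions of the quasioptimization problem. On the other hand, $f=0$ and $K(x)=\{h(x)\}$ give Fan's problem. So, in Theorems 3.1 and 4.1, statement (i) is also equivalent to the existence of projected solutions for all continuous quasiconvex $f$ and all $K$ satisfying (A1).

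## 5. Conclusions

Under (A1) and (A2), we have determined what replaces approximative compactness in three situations. For one boundedly weakly compact convex Chebyshev set, it is the clustering of the projection along curves. For two copies of such a set, it is the continuity of the projection. For a pointwise constraint over an atomless probability space, given by any separable closed convex set, it is the existence of a continuous selection.

We do not have a criterion for a single arbitrary closed convex set. Example 3.2 shows that, when nearest points are not unique, their clustering along curves or even along sequences is not sufficient. We also do not know whether bounded weak compactness can be removed from Theorem 3.1, or separability from Theorem 4.1.
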